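# Traffic lights, balanced words and total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A traffic light is green during a prescribed fraction of its time slots. We ask how the slots should be ordered to keep the longest line of cars short. Arrivals are i.i.d., with a log-concave law that charges 0 and 1 (Bernoulli or Poisson, for instance). At every level $k\ge2$, the balanced schedule is the unique stationary schedule with the smallest overflow rate, and a red block followed by a green block is the worst cycle of given length. When the queue is stable, we find the best asymptotic distribution of the maximum line length over all deterministic schedules.

## 1 Introduction

Time is divided into slots, and $A_t$ cars reach a traffic light during slot $t$. The $A_t$ are independent, with common law $a_j=\mathbb P[A_t=j]$. A *schedule* is a word $w=w_1w_2\cdots$ chosen independently of the arrivals, with $w_t=0$ for red and $w_t=1$ for green. At most one car passes in a green slot, so the line length and its maximum are
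$$S_0=0,\qquad S_t=\max\{S_{t-1}+A_t-w_t,\,0\},\qquad M_T=\max_{t\le T}S_t .$$
Except in the Appendix, we assume that
$$a_0,a_1>0,\qquad \{j:a_j>0\}\text{ is an interval},\qquad a_j^2\ge a_{j-1}a_{j+1}\ \text{ for all } j. \tag{1}$$
Bernoulli, binomial, Poisson and geometric arrivals satisfy (1).

Finch, Latouche, Louchard and Meini [7] study $M_T$ for Bernoulli arrivals ($a_1=p$, $a_0=q$) when $\ell$ red slots alternate with $\ell$ green ones. Finch [6] had solved the case $\ell=1$ exactly. If $U$ and $V$ are the transition matrices of a red and a green slot, their cycle has matrix $U^\ell V^\ell$, and Poisson clumping leads to approximations $\mathbb P[M_T<k]\approx\exp(-c\,T(p/q)^{2k})$. Only the constant $c$ depends on $\ell$. This suggests taking the order of the factors as the unknown: for a given fraction $\alpha$ of green slots, which schedule is best for $M_T$, and which cycle is worst?

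The *balanced* (Sturmian) schedule $b=b(\alpha,\theta)$ is defined by
$$b_t=\lfloor\alpha t+\theta\rfloor-\lfloor\alpha(t-1)+\theta\rfloor,\qquad 0\le\theta<1 .$$
Let $\sigma_\alpha$ be its law when $\theta$ is uniform. We prove, for each $k\ge2$, that $\sigma_\alpha$ is the only stationary schedule of density $\alpha$ for which $\mathbb P_w[M_T<k]$ decays at the smallest exponential rate. Among cycles with given numbers of red and green slots, the block arrangement is the only worst one, up to a shift. Neither statement needs stability.

If $\mathbb EA_1<\alpha<1$, we also optimise over the set $\mathcal W_T$ of all words of length $T$ with at most $\lceil\alpha T\rceil$ green slots. We obtain
$$\max_{w\in\mathcal W_T}\mathbb P_w[M_T<k]=\exp\big(-\chi(\alpha)\,Te^{-\kappa k}\big)+o(1) \tag{2}$$
as $T\to\infty$, uniformly in $k$, where $\kappa$ is Cramér's exponent. Every $b(\alpha,\theta)$ attains the maximum to within $O(\ln^2T/T)$, for all $k$ at once. The constant $\chi(\alpha)$ is explicit, and it is discontinuous exactly at the rational values of $\alpha$.

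Balanced words entered queueing theory with Hajek [9], who introduced multimodularity to minimise a long-run mean queue length. Altman, Gaujal and Hordijk [1, 2] extended the method to workloads and waiting times in networks, and compared maximal travelling times under periodic inputs. We know of no such result for the distribution of the running maximum of a randomly fed queue. Our main step is to prove that $-\ln\mathbb P_w[M_T<k]$ is multimodular in $w$. This cannot be done path by path, for the answer depends on the arrival law: when cars come in pairs, blocks can beat alternation.

The problem is also one about products of $k\times k$ matrices. For $2\times2$ matrices, the extremal role of balanced words is known from Jørgensen and Smith [11], Bousch and Mairesse [4], Morris and Sidorov [16], Laskawiec [15] and, most recently, Gao [8]. Our matrix results are therefore of interest for $k\ge3$, where those two-dimensional arguments do not apply.

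Section 2 describes the commutator of $U$ and $V$, and Section 3 derives multimodularity, with a strict form. The best and worst schedules are identified in Section 4, together with a consequence for joint spectral radii. Formula (2) is proved in Section 5. The Appendix treats arrivals in pairs.

## 2 Commutator structure

Fix $k\ge2$, put $K=k-1$, and kill the line when it reaches $k$ or more. From now on $U$ and $V$ are the substochastic matrices
$$U_{ij}=a_{j-i},\qquad V_{ij}=a_{j-i+1}+a_0\mathbb 1_{\{i=j=0\}},\qquad 0\le i,j\le K,$$
with $a_j=0$ for $j<0$. We write $e_0,\dots,e_K$ for the unit vectors and $\mathbf 1$ for their sum. Note that
$$e_0^{\mathsf T}U=e_1^{\mathsf T}V,\qquad U\mathbf 1=V\mathbf 1-Ve_K. \tag{3}$$

Let $\mathcal D$ be the set of vectors with $y_0\ge\dots\ge y_K>0$, and put $[g,f]_{ij}=g_if_j-g_jf_i$. For $f,g\in\mathcal D$ we write $g\preceq f$ if $[g,f]_{ij}\ge0$ whenever $i<j$, that is, if $g_i/f_i$ is non-increasing. The minor of a matrix $P$ on rows $i<j$ and columns $i'<j'$ is denoted by $P(i,j|i',j')$. A non-negative matrix is TP$_2$ if all these minors are non-negative. By the Cauchy–Binet formula, products of TP$_2$ matrices are TP$_2$, and
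$$[Pg,Pf]_{ij}=\sum_{i'<j'}P(i,j|i',j')\,[g,f]_{i'j'}. \tag{4}$$

**Lemma 2.1.** *The matrices $U$ and $V$ are TP$_2$, map $\mathcal D$ into itself and preserve $\preceq$. Moreover,*
$$UV-VU=a_0\big(e_0(e_0-e_1)^{\mathsf T}V-Ve_Ke_K^{\mathsf T}\big). \tag{5}$$

*Proof.* By (1), the doubly infinite matrix $(a_{j-i})$ is TP$_2$ (Karlin [12]), and $U$ is a submatrix of it. One obtains $V$ from the submatrix $(a_{j-i+1})$, $0\le i\le K$, $-1\le j\le K$, by replacing its first two columns by their sum. Hence $V$ is TP$_2$ too.

Extend vectors by $y_j=0$ for $j>K$. Then $(Uy)_i=\mathbb E\,y_{i+A_1}$ and $(Vy)_i=\mathbb E\,y_{(i+A_1-1)^+}$, so $\mathcal D$ is invariant. The relation $\preceq$ is preserved by (4). Finally,
$$(UVy)_i=\mathbb E\big[y_{(i+A_1+A_2-1)^+};\ i+A_1\le K\big],\qquad (VUy)_i=\mathbb E\,y_{(i+A_1-1)^++A_2}.$$
The two integrands agree outside two events. The event $i+A_1=0$ requires $i=0$ and contributes $a_0((Vy)_0-(Uy)_0)$ to the difference. The event $i+A_1=K+1$, $A_2=0$ contributes $-a_0V_{iK}y_K$. With (3), this gives (5). ∎

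Thus exchanging a red and a green slot has one effect at the empty line and another at the overflow level. The next two lemmas show that the two effects have the same sign, whether the exchange acts on the future or on the past.

**Lemma 2.2.** *We have $U\mathbf 1\preceq V\mathbf 1$, and $UVy\preceq VUy$ for all $y\in\mathcal D$.*

*Proof.* By (4), $[Vf,Ve_K]_{ij}\ge0$ for all $f\ge0$ and $i<j$. The first claim follows because $[U\mathbf 1,V\mathbf 1]=[V\mathbf 1,Ve_K]$ by (3). For the second, (5) gives, for $i<j$,
$$[UVy,VUy]_{ij}=a_0\mathbb 1_{\{i=0\}}\big((Vy)_0-(Vy)_1\big)(VUy)_j+a_0y_K[VUy,Ve_K]_{ij}, \tag{6}$$
and both terms are non-negative. ∎

**Lemma 2.3.** *If $g\preceq f$ and $x\ge0$, $x\ne0$, then*
$$\frac{e_0^{\mathsf T}Vg}{e_0^{\mathsf T}Vf}\ge\frac{e_0^{\mathsf T}Ug}{e_0^{\mathsf T}Uf},\qquad \frac{x^{\mathsf T}UVg}{x^{\mathsf T}UVf}\ge\frac{x^{\mathsf T}VUg}{x^{\mathsf T}VUf}.$$

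*Proof.* The ratios $r_i=g_i/f_i$ and $r'_i=(Vg)_i/(Vf)_i$ are non-increasing. By (3), the first claim is $r_0'\ge r_1'$.

Let $\lambda=x^{\mathsf T}VUg/x^{\mathsf T}VUf$. This is a weighted mean of the $r_i$, with weights $(x^{\mathsf T}VU)_if_i$, so $\lambda\ge r_K$. It is also a weighted mean of the ratios $(Ug)_i/(Uf)_i$, the largest of which is $(Ug)_0/(Uf)_0=r_1'$. Hence $\lambda\le r'_1$.

Put $\phi=g-\lambda f$, so that $x^{\mathsf T}VU\phi=0$. Since $(Vf)_1\le(Vf)_0$,
$$(V\phi)_0-(V\phi)_1=(Vf)_0(r_0'-\lambda)-(Vf)_1(r_1'-\lambda)\ge(Vf)_0(r_0'-r_1').$$
Therefore (5) yields
$$x^{\mathsf T}UV\phi\ \ge\ a_0x_0(Vf)_0(r_0'-r_1')+a_0(x^{\mathsf T}V)_Kf_K(\lambda-r_K)\ \ge\ 0, \tag{7}$$
which is the second claim. ∎

## 3 Multimodularity

For a word $w$ of length $T$, let $\Pi_w$ be the product obtained by writing $U$ for each 0 and $V$ for each 1. Define
$$H(w)=-\ln\mathbb P_w[M_T<k]=-\ln e_0^{\mathsf T}\Pi_w\mathbf 1=-\ln\|\Pi_w\|_\infty .$$
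The last equality holds because $\Pi_w\mathbf 1\in\mathcal D$. We have
$$0\le H(w)\le T\ln(1/a_0),\qquad H(uv)\ge H(u)+H(v). \tag{8}$$

A *path* is an integer vector $h=(h_0,\dots,h_T)$ whose increments $w_t=h_t-h_{t-1}$ lie in $\{0,1\}$. We regard functions of words as functions of paths. Paths are closed under the componentwise operations $\vee$ and $\wedge$, and $\Phi$ is *submodular* if
$$\Phi(h\vee h')+\Phi(h\wedge h')\le\Phi(h)+\Phi(h').$$
For a function of words, this is Hajek's multimodularity restricted to $\{0,1\}^T$.

Let $h^s$ be $h$ with coordinate $s$ raised by one, and let $h^{st}=(h^s)^t$. When $s<t$ and $h,h^s,h^t$ are paths, put
$$\Delta\Phi=\Phi(h^s)+\Phi(h^t)-\Phi(h)-\Phi(h^{st}).$$
We use the following standard criterion.

**Lemma 3.1.** *If every such $\Delta\Phi$ is non-negative, then $\Phi$ is submodular.*

*Proof.* Let $h\le h'$ be distinct paths. Among the indices with $h_s<h'_s$, choose one that minimises $h_s-s/2$. If $w_s=1$, then $s-1$ would be a better choice, and if $w_{s+1}=0$, then $s+1$ would be. Hence $h^s$ is a path, and by iterating one climbs from $h$ to $h'$ through paths, one unit at a time.

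For arbitrary $h,h'$, take such chains from $h\wedge h'$ to $h$ and to $h'$. They raise disjoint sets of coordinates, so the joins of their members form a rectangular grid of paths. Sum $\Delta\Phi$ over the cells of this grid. ∎

**Theorem 3.2.** *For all $k\ge2$ and $T\ge1$, the function $H$ is submodular.*

*Proof.* If $h^s$ and $h^t$ are paths, then $w_{s+1}=1$ and $w_t=0$, so $t\ge s+2$. When $0<s<t<T$, the word has the form $u\,01\,v\,01\,u'$, and raising $h_s$ or $h_t$ turns the corresponding $01$ into $10$. Put
$$x^{\mathsf T}=e_0^{\mathsf T}\Pi_u,\qquad y=\Pi_{u'}\mathbf 1,\qquad g=\Pi_vUVy,\qquad f=\Pi_vVUy .$$
Then
$$e^{\Delta H}=\frac{x^{\mathsf T}UVg}{x^{\mathsf T}UVf}\Big/\frac{x^{\mathsf T}VUg}{x^{\mathsf T}VUf}. \tag{9}$$
Lemmas 2.1 and 2.2 give $g\preceq f$, and Lemma 2.3 gives $\Delta H\ge0$.

If $t=T$, the last letter changes from 0 to 1, and we replace $UVy,VUy$ by $U\mathbf 1,V\mathbf 1$. If $s=0$, the first letter changes from 1 to 0, and we replace $x^{\mathsf T}UV,x^{\mathsf T}VU$ by $e_0^{\mathsf T}V,e_0^{\mathsf T}U$. The same lemmas apply. ∎

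Uniqueness requires a strict form that does not weaken as $T$ grows. Call integers $(n,m)$ *admissible* if $m\ge k$ and $n-m\ge k$, and define
$$J_{n,m}(h)=\sum_{s=1}^{T-n-1}|h_{s+n}-h_s-m| .$$

**Theorem 3.3.** *For each admissible $(n,m)$ there is an $\varepsilon>0$, independent of $T$, such that $H-\varepsilon J_{n,m}$ is submodular.*

*Proof.* We have $\Delta J_{n,m}=2$ if $0<s<t<T$, $t-s=n$ and $h_t-h_s=m$. In all other cases $\Delta J_{n,m}=0$. It suffices to bound $\Delta H$ away from zero in the first case. With the notation of the previous proof, $v$ then has length $n-2$ and contains each letter at least $K$ times.

Rescale so that $x^{\mathsf T}\mathbf 1=1$ and $y_0=1$. This does not affect (9), and it makes all entries of $f$ and $g$ at most 1. We write $\gtrsim$ for an inequality up to a positive factor that depends only on $k$, $n$ and the arrival law.

*The past.* The entries $U_{ii},V_{ii},U_{i,i+1},V_{i+1,i}$ are at least $c=\min(a_0,a_1)$. If a word $z$ contains $K$ ones, every entry in column 0 of $\Pi_z$ is therefore at least $c^{|z|}$. If it contains $K$ zeros, the same holds for column $K$. If it contains both, the same holds for every column; in particular $\Pi_v$ is positive.

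Apply this to the last $2K$ letters of $u$, or use $(\Pi_u)_{00}\ge c^{|u|}$ if $u$ is shorter. Since the matrices are substochastic, we get
$$x_0+x_K\ge c^{2K}. \tag{10}$$

*The future.* Let $L_{ij}=\mathbb 1_{\{i+j\le K\}}$. The matrices $UL$ and $VL$ have entries $\mathbb P[i+j+A_1\le K]$ and $\mathbb P[i+j+A_1\le K+1]$. They are symmetric, so $UL=LU^{\mathsf T}$ and $VL=LV^{\mathsf T}$. As $\mathbf 1=Le_0$, it follows that $y=L\bar x$, where $\bar x$ is defined like $x$ from the reversal of $u'$. Then (10), applied to $\bar x$, reads
$$y_K+(y_0-y_1)\ge c^{2K}.$$
We have $(Vy)_0-(Vy)_1\ge a_1(y_0-y_1)$, $(Uy)_0\ge a_0$, $(VUy)_1\ge a_0^2$ and, by (1), $V(0,K|0,K)\ge a_0a_1$. So (6) and (4) give
$$[UVy,VUy]_{01}\ge a_0^3a_1(y_0-y_1),\qquad [UVy,VUy]_{0K}\ge a_0^3a_1y_K .$$
Hence $[UVy,VUy]_{0j}\gtrsim1$ for some $j\ge1$.

*The middle.* We have
$$U(i,i+1|i,i+1)=a_0^2,\qquad V(i,i+1|i-1,i)=a_0^2\ \ (i\ge1),\qquad V(0,1|0,1)\ge a_0a_1 .$$
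Since $v$ contains $K$ ones, Cauchy–Binet gives $\Pi_v(i,i+1|0,1)>0$ for every $i<K$. The ratio of row $i$ to row $i+1$ of the positive TP$_2$ matrix $\Pi_v$ is non-increasing along the row, so $\Pi_v(i,i+1|0,j)>0$ for every $j\ge1$. There are finitely many possible $v$, and (4) now shows that $[g,f]_{i,i+1}\gtrsim1$ for every $i<K$. Consequently
$$r_{K-1}-r_K\gtrsim1,\qquad r'_0-r'_1\ge[Vg,Vf]_{01}\gtrsim1 .$$

*Conclusion.* We also have $f_i\ge a_0^2(\Pi_v)_{i0}\gtrsim1$ for all $i$, and $(x^{\mathsf T}V)_K\ge a_1x_K$. The weights that define $\lambda$ have sum at most 1, so
$$\lambda-r_K\ge(x^{\mathsf T}VU)_{K-1}f_{K-1}(r_{K-1}-r_K)\gtrsim x_K .$$
By (9), (7) and (10),
$$\Delta H\ge1-e^{-\Delta H}=\frac{x^{\mathsf T}UV\phi}{x^{\mathsf T}UVg}\gtrsim x_0+x_K^2\gtrsim1 .\qquad∎$$

## 4 Overflow rates

The next lemma is a form of Hajek's inequality [9]. We include a proof by the exchange argument familiar from Aubry and Le Daeron [3]. Unless otherwise stated, the path of a word starts at $h_0=0$.

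**Lemma 4.1.** *Let $w$ be a random word of length $T$ with $\mathbb Ew_t=\alpha$ for all $t$.*

*(a) If almost surely $|h_t-h_s-(t-s)\alpha|<1$ for all $s,t$, then $w$ is distributed as the first $T$ letters under $\sigma_\alpha$.*

*(b) For every submodular function $\Phi$ of words, $\mathbb E\,\Phi(w)\ge\mathbb E_{\sigma_\alpha}\Phi$.*

*Proof.* (a) The difference of two paths in the support vanishes at 0 and has oscillation at most 1. Hence the support is totally ordered, and the law is determined by its marginals. These are fixed, because $h_t\in\{\lfloor\alpha t\rfloor,\lceil\alpha t\rceil\}$ and $\mathbb Eh_t=\alpha t$. The law $\sigma_\alpha$ satisfies the same hypotheses.

(b) Among the laws with the given means that minimise $\mathbb E\Phi$, choose one that minimises $\mathbb E\sum_{s<t}(h_t-h_s)^2$. If the hypothesis of (a) fails for it, some $h_t-h_s$ takes two values that differ by at least 2. After a vertical translation, two paths in the support then satisfy $h_s<h_s'$ and $h_t>h_t'$.

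Move a small equal mass from their words to the words of $h\vee h'$ and $h\wedge h'$. The means are unchanged and $\mathbb E\Phi$ does not increase. No term of the quadratic sum increases, and the term $(s,t)$ decreases. This is a contradiction, so (a) applies. ∎

For a stationary law $\mu$ on schedules, the *overflow rate*
$$\gamma_k(\mu)=\lim_{T\to\infty}T^{-1}\,\mathbb E_\mu H(w_1\cdots w_T)$$
exists by (8), and the limit is a supremum. If $\mu$ is ergodic, as $\sigma_\alpha$ is, Kingman's theorem gives $\mathbb P_w[M_T<k]=e^{-T\gamma_k(\mu)+o(T)}$ for almost every $w$. We call $\mathbb E_\mu w_1$ the *density* of $\mu$ and put $\Gamma_k(\alpha)=\gamma_k(\sigma_\alpha)$.

**Theorem 4.2.** *Assume (1) and let $k\ge2$. Every stationary $\mu$ of density $\alpha$ satisfies $\gamma_k(\mu)\ge\Gamma_k(\alpha)$, with equality only for $\mu=\sigma_\alpha$. The function $\Gamma_k$ is continuous and strictly convex on $[0,1]$, and has a corner at every rational point of $(0,1)$.*

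*Proof.* Apply Lemma 4.1(b) to $H-\varepsilon J_{n,m}$, divide by $T$ and let $T\to\infty$. Under $\sigma_\alpha$ the variable $h_n-m$ does not change sign. Thus, for every admissible $(n,m)$,
$$\gamma_k(\mu)-\Gamma_k(\alpha)\ \ge\ \varepsilon\big(\mathbb E_\mu|h_n-m|-|n\alpha-m|\big)\ \ge\ 0. \tag{11}$$

Suppose that $\gamma_k(\mu)=\Gamma_k(\alpha)$ and $0<\alpha<1$; the densities 0 and 1 are trivial. For $n$ at least some $n_0$, both $m=\lfloor n\alpha\rfloor$ and $m=\lceil n\alpha\rceil$ are admissible. Then (11) forces $\lfloor n\alpha\rfloor\le h_n\le\lceil n\alpha\rceil$ almost surely. With $z_t=h_t-\alpha t$, stationarity gives $|z_t-z_s|<1$ whenever $|t-s|\ge n_0$.

The restriction on $|t-s|$ can be removed. If $\alpha$ is rational with denominator $d$, the integers $z_{t+jd}-z_t$ vanish for large $j$, so $z$ has period $d$ and we may move $t$ far from $s$. If $\alpha$ is irrational, note that $\limsup z-\liminf z\le1$ and that almost surely every factor of $w$ recurs infinitely often. Hence $|z_t-z_s|\le1$ for all $s,t$, and irrationality excludes equality. In both cases Lemma 4.1(a) gives $\mu=\sigma_\alpha$.

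Applied to mixtures of two balanced laws, (11) says that $\Gamma_k(\alpha)-\varepsilon|n\alpha-m|$ is convex. Every rational in $(0,1)$ equals $m/n$ for some admissible pair. So $\Gamma_k$ is convex with a corner at each such point, and is therefore strictly convex. As a supremum of continuous functions it is lower semicontinuous, which gives continuity at the endpoints. ∎

A *cycle* $w$ of length $N$ defines a stationary schedule by periodic repetition with a uniform phase. Its overflow rate is $\gamma_k(w)=-N^{-1}\ln\operatorname{sp}(\Pi_w)$, where $\operatorname{sp}$ denotes the spectral radius.

**Theorem 4.3.** *Assume (1) and let $k\ge2$. Let $w$ have $\ell_0\ge1$ red and $\ell_1\ge1$ green slots, and let $b$ consist of the first $N=\ell_0+\ell_1$ letters of $b(\ell_1/N,0)$. Then*
$$\operatorname{sp}(U^{\ell_0}V^{\ell_1})\le\operatorname{sp}(\Pi_w)\le\operatorname{sp}(\Pi_b).$$
*Equality holds on the left only for cyclic shifts of $0^{\ell_0}1^{\ell_1}$, and on the right only for cyclic shifts of $b$.*

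*Proof.* The claims about the upper bound follow from Theorem 4.2. For the lower bound, it suffices to show that a cycle with at least two green runs, counted cyclically, does not maximise $\gamma_k$.

Repeat such a cycle periodically and let $h$ be its path. Let $I$ be the set of $t$ such that slot $t+1$ belongs to one chosen green run or to its periodic copies. Define $I'$ in the same way from all the other green runs. Then $h+\mathbb 1_I+\mathbb 1_{I'}$ is the shifted path $(h_{t+1})_t$.

No point of $I$ is adjacent to a point of $I'$. So, on any two consecutive indices, each of $h+\mathbb 1_I$ and $h+\mathbb 1_{I'}$ agrees with $h$ or with its shift. They are thus the paths of two cycles $w',w''$ with the same letter counts as $w$. Their meet is $h$ and their join is its shift.

Choose $s\in I$ and $t\in I'$ so far apart that $(n,m)=(t-s,h_t-h_s)$ is admissible. Every term of $J_{n,m}$ is submodular. The terms with index congruent to $s$ modulo $N$ equal 1 on the two new paths and 0 on their meet and join. Theorem 3.3, with $T\to\infty$, gives
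$$\gamma_k(w')+\gamma_k(w'')\ge2\gamma_k(w)+2\varepsilon/N .\qquad∎$$

In particular, the cycle of [7] has a strictly larger overflow rate, at every level $k\ge2$, than any rearrangement of its slots other than a shift.

The *joint spectral radius* of a pair of matrices is $\lim_N\max\|P\|^{1/N}$, the maximum being over products $P$ of length $N$. The finiteness conjecture of Lagarias and Wang [14] asserted that it equals $\operatorname{sp}(P)^{1/N}$ for some such product. Bousch and Mairesse [4] disproved this by scaling one member of a $2\times2$ pair. Their device applies to the traffic light in every dimension.

**Corollary 4.4.** *Assume (1) and let $k\ge2$. For each $\beta>0$, the pair $\{U,\beta V\}$ is irreducible and its top Lyapunov exponent is maximised by exactly one stationary law, of the form $\sigma_{\alpha(\beta)}$. The function $\alpha(\beta)$ is continuous and non-decreasing. It takes every value in $(0,1)$, and takes each rational one on an interval of positive length. For the uncountably many $\beta$ with $\alpha(\beta)$ irrational, no product attains the joint spectral radius.*

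*Proof.* The matrix $U-a_0I$ is strictly upper triangular with non-zero superdiagonal entries. Hence the non-zero invariant subspaces of $U$ are the spans of $e_0,\dots,e_j$. For $j<K$ these are not invariant under $V$, as $V_{j+1,j}>0$.

A stationary law $\mu$ of density $\alpha$ has Lyapunov exponent $\alpha\ln\beta-\gamma_k(\mu)$. By Theorem 4.2, the only maximiser is $\sigma_{\alpha(\beta)}$, where $\alpha(\beta)$ maximises $\alpha\ln\beta-\Gamma_k(\alpha)$. The properties of $\alpha(\beta)$ follow from the continuity, the strict convexity and the corners of $\Gamma_k$. If $\alpha(\beta)$ is irrational, every cycle has a smaller exponent than $\sigma_{\alpha(\beta)}$, whose exponent is at most the logarithm of the joint spectral radius. ∎

## 5 Distribution of $M_T$

In this section $\mathbb EA_1<\alpha<1$. Put $Y_t=A_1+\dots+A_t-\alpha t$, and let $\kappa>0$ solve $\mathbb Ee^{\kappa Y_1}=1$. By (1), the ratios $a_{j+1}/a_j$ decrease to some $\varrho\in[0,1)$, with $\varrho=0$ if the support is finite, and $a_j\ge a_0\varrho^j$. So the generating function of $A_1$ is entire or diverges at its radius of convergence. It follows that $\kappa$ exists, lies inside the domain of the moment generating function, and depends smoothly on $\alpha$. Constants below depend only on $\alpha$ and the arrival law.

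We use two classical inequalities. Lundberg's states that $\mathbb P[\sup_tY_t\ge x]\le e^{-\kappa x}$. Harris's states that decreasing events in independent variables are positively correlated.

Under the schedule $b(\alpha,\theta)$, the net input up to time $t$ is $\lceil Y_t-\theta\rceil$, so that
$$S_t=\lceil Y_t-\theta\rceil-\big\lceil\min_{s\le t}Y_s-\theta\big\rceil. \tag{12}$$

**Lemma 5.1.** *There is a constant $C$ such that, for large $k$ and all $\alpha'\in[0,1]$,*
$$\Gamma_k(\alpha)\le Ce^{-\kappa k},\qquad\Gamma_k(\alpha')\ge\Gamma_k(\alpha)-Cke^{-\kappa k}|\alpha'-\alpha| .$$

*Proof.* By (12), time reversal and Lundberg's inequality, $\mathbb P[S_t\ge k]\le e^{-\kappa(k-1)}$. Harris's inequality then gives $\Gamma_k(\alpha)\le-\ln(1-e^{-\kappa(k-1)})$. The same bound holds at $\alpha\pm1/k$, where the exponent is $\kappa+O(1/k)$. Thus $0\le\Gamma_k\le Ce^{-\kappa k}$ at these three points. Any supporting line of $\Gamma_k$ at $\alpha$ therefore has slope at most $Cke^{-\kappa k}$ in absolute value. ∎

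The next theorem passes from rates to probabilities, with an error that does not depend on $T$.

**Theorem 5.2.** *Assume (1) and $\mathbb EA_1<\alpha<1$. There are $C$ and $k_0$ such that, with $\delta_k=Ck^2e^{-\kappa k}$,*
$$e^{-T\Gamma_k(\alpha)-\delta_k}\le\mathbb P_{b(\alpha,\theta)}[M_T<k]\le\max_{w\in\mathcal W_T}\mathbb P_w[M_T<k]\le e^{-T\Gamma_k(\alpha)+\delta_k}$$
*for all $k\ge k_0$, $T\ge1$ and $\theta\in[0,1)$.*

*Proof.* Every factor of length $j$ of $b(\alpha,\theta)$ belongs to $\mathcal W_j$. This gives the middle inequality.

For the last inequality, let $n=\lceil2k/(1-\alpha)\rceil$. If $T<2n$, the claim follows from Lemma 5.1, so assume $T\ge2n$. Turning a red slot green cannot increase $H$. Given $w\in\mathcal W_T$, add green slots until there are $\lceil\alpha T\rceil$, and then make the first $n$ and the last $n$ slots green. The resulting word $w'$ has $H(w')\le H(w)$, and its density $\alpha'$ satisfies $|\alpha'-\alpha|\le(2n+1)/T$.

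Concatenate $N$ copies of $w'$. Then $M_{NT}<k$ if and only if every interval of slots has net input (arrivals minus green slots) less than $k$. Each junction of two copies is flanked by two green stretches of $n$ slots. Consider the following decreasing events.

- $\mathcal E_i$: every interval within the $i$th copy has net input less than $k$.
- $\mathcal G_i$: both stretches at the $i$th junction have net input at most $-k$, and every interval within their union has net input less than $k$.

Together they imply $M_{NT}<k$. Indeed, a shortest interval with net input at least $k$ would cross a junction and contain one of the two stretches there. Removing that stretch leaves two shorter intervals, possibly empty, with total net input at least $2k$. One of them has net input at least $k$, a contradiction.

We have $\mathbb P[\mathcal E_i]=e^{-H(w')}$. Since $(1-\alpha)n\ge2k$, Lundberg's inequality gives $\mathbb P[\mathcal G_i]\ge1-(2n+2)e^{-\kappa k}$. Apply Harris's inequality, let $N\to\infty$ and use Theorem 4.2:
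$$T\Gamma_k(\alpha')\le T\gamma_k(w')\le H(w')+O(ke^{-\kappa k}).$$
By Lemma 5.1, $T\Gamma_k(\alpha')\ge T\Gamma_k(\alpha)-O(k^2e^{-\kappa k})$. Hence, for a suitable $C$,
$$H(w)\ge T\Gamma_k(\alpha)-\delta_k\qquad\text{for all }T\text{ and all }w\in\mathcal W_T. \tag{13}$$

For the first inequality, let $u$ be the prefix of length $T$ of $b(\alpha,\theta)$. It is unchanged when $\theta$ increases slightly, so it has positive probability under $\sigma_\alpha$. By the theorems of Birkhoff and Kingman, some balanced schedule of density $\alpha$ has the following two properties as $T'\to\infty$. Its prefix $v$ of length $T'$ satisfies $H(v)=T'\Gamma_k(\alpha)+o(T')$, and $v$ contains $N$ disjoint copies of $u$ with $\liminf N/T'>0$. Use (8), and apply (13) to the at most $N+1$ gaps:
$$o(T')\ge N\big(H(u)-T\Gamma_k(\alpha)\big)-(N+1)\delta_k .$$
Dividing by $N$ gives $H(u)\le T\Gamma_k(\alpha)+\delta_k$. ∎

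It remains to evaluate $\Gamma_k(\alpha)$ for large $k$. We follow the excursion method of Iglehart [10] and of Karlin and Dembo [13], taking into account the rounding in (12).

**Theorem 5.3.** *Assume (1) and $\mathbb EA_1<\alpha<1$. As $k\to\infty$, $\Gamma_k(\alpha)\sim\chi(\alpha)e^{-\kappa k}$, where*
$$\chi(\alpha)=\omega(\alpha)\,\frac{e^\kappa-1}{\kappa^2\,\mathbb E[Y_1e^{\kappa Y_1}]}\,\exp\Big(-2\sum_{n\ge1}\frac1n\,\mathbb E\min(1,e^{\kappa Y_n})\Big).$$
*Here $\omega(\alpha)=1$ if $\alpha$ is irrational, and*
$$\omega(\alpha)=\Big(\frac{\kappa/(2d)}{\sinh(\kappa/(2d))}\Big)^2$$
*if $\alpha$ is rational with denominator $d$ in lowest terms.*

*Proof.* Let $\tau$ and $\tau_+$ be the first times $t\ge1$ with $Y_t\le0$ and $Y_t>0$, respectively, and put $D=1-\mathbb Ee^{\kappa Y_\tau}$. We use the following facts from fluctuation theory (Feller [5, Chapters XII and XVIII]). The Spitzer–Baxter identities are
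$$\mathbb P[\tau_+=\infty]=\frac1{\mathbb E\tau}=\exp\Big(-\sum_n\frac{\mathbb P[Y_n>0]}n\Big),\qquad D=\exp\Big(-\sum_n\frac{\mathbb E[e^{\kappa Y_n};Y_n\le0]}n\Big).$$
The Wiener–Hopf factorisation is
$$1-\mathbb Ee^{sY_1}=\big(1-\mathbb Ee^{sY_\tau}\big)\big(1-\mathbb E[e^{sY_{\tau_+}};\tau_+<\infty]\big).$$
Cramér's estimate for $\Psi(x)=\mathbb P[\sup_tY_t>x]$ is
$$\Psi(x)\sim\frac{c_\alpha\,\mathbb P[\tau_+=\infty]}{\mathbb E[Y_{\tau_+}e^{\kappa Y_{\tau_+}};\tau_+<\infty]}\;e^{-\kappa x}.$$
For irrational $\alpha$, the walk is non-arithmetic and $c_\alpha=1/\kappa$. For rational $\alpha$, it has span $1/d$, the estimate holds along $x\in d^{-1}\mathbb Z$, and $c_\alpha=1/(d(e^{\kappa/d}-1))$. Differentiating the factorisation at $s=\kappa$ shows that the denominator in Cramér's estimate equals $\mathbb E[Y_1e^{\kappa Y_1}]/D$.

Let $B=\max_{t<\tau}Y_t$. From
$$\Psi(x)=\mathbb P[B>x]+\mathbb E[\Psi(x-Y_\tau);B\le x]$$
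and dominated convergence, we get $\mathbb P[B>x]\sim D\,\Psi(x)$. In the rational case $\mathbb P[B>x]$ is constant between lattice points. In both cases, integration gives
$$\pi_k:=\int_0^1\mathbb P[B>k-1+\xi]\,d\xi\ \sim\ \mathbb E\tau\cdot\chi(\alpha)e^{-\kappa k}.$$

Now cut $Y$ at its weak descending ladder epochs. The excursions are independent, and their heights $B_i$ are distributed as $B$. By (12), the line reaches $k$ or more during the $i$th excursion exactly when $B_i>k-1+\xi_i$, where $\xi_i$ is the fractional part of $\theta$ minus the starting level of that excursion. If $\theta$ is uniform, each $\xi_i$ is uniform and independent of the arrivals. Each of these events then has probability $\pi_k$, and any two occur together with probability at most $\mathbb P[B>k-1]^2=O(e^{-2\kappa k})$.

Fix a small $\eta>0$ and take $T=\lfloor\eta e^{\kappa k}\rfloor$. The number of excursions up to time $T$, divided by $T$, tends in probability to $1/\mathbb E\tau$. Bonferroni's inequalities give, as $k\to\infty$,
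$$\int_0^1\mathbb P_{b(\alpha,\theta)}[M_T\ge k]\,d\theta=\eta\,\chi(\alpha)+O(\eta^2)+o(1).$$
By Theorem 5.2 and Lemma 5.1, the left side also equals $\eta\,e^{\kappa k}\Gamma_k(\alpha)+O(\eta^2)+o(1)$. Divide by $\eta$, let $k\to\infty$, and then let $\eta\to0$. ∎

**Corollary 5.4.** *Assume (1) and $\mathbb EA_1<\alpha<1$. Then (2) holds uniformly in $k$ and, uniformly in $\theta$,*
$$\sum_{k\ge1}\Big(\max_{w\in\mathcal W_T}\mathbb P_w[M_T<k]-\mathbb P_{b(\alpha,\theta)}[M_T<k]\Big)=O\Big(\frac{\ln^2T}T\Big).$$
*In particular, $\mathbb E_{b(\alpha,\theta)}M_T\le\min_{w\in\mathcal W_T}\mathbb E_wM_T+O(\ln^2T/T)$.*

*Proof.* For $k$ below any fixed bound, all the probabilities involved are exponentially small in $T$, by Theorems 5.2 and 5.3 and monotonicity in $k$. For $k$ above that bound, the same theorems make the error in (2) as small as we please, uniformly in $T$, once the bound is large enough. This proves (2).

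For large $k$, the $k$th term of the sum is
$$O\big(k^2e^{-\kappa k}\exp(-\tfrac12\chi(\alpha)Te^{-\kappa k})\big).$$
The numbers $x_k=Te^{-\kappa k}$ form a geometric progression, so $\sum_kx_ke^{-\chi(\alpha)x_k/2}=O(1)$. Hence the terms with $k\le2\kappa^{-1}\ln T$ contribute $O(\ln^2T/T)$. The remaining terms contribute $O(\ln^2T/T^2)$. ∎

**Remark 5.5.** The $n$th expectation in the series for $\chi$ is at most $(\mathbb Ee^{\kappa Y_1/2})^n$. The series thus converges locally uniformly, and $\chi/\omega$ is continuous in $\alpha$. It follows that $\chi$ is continuous at every irrational point and falls below the limit of its neighbouring values at every rational point.

**Remark 5.6.** For Bernoulli arrivals with $p<q$ and $\alpha=1/2$, we have $e^\kappa=(q/p)^2$, $D=q-p$ and $\mathbb E\tau=q/(q-p)$. This gives $\chi(1/2)=(q-p)^2/(2pq)$. It equals $\frac12(q/p)^2\chi_1(p)$, where $\chi_1(p)=p(q-p)^2/q^3$ is the constant of [7] for $\ell=1$; the factor $(q/p)^2$ comes from writing $M_T<k$ in place of $M_T\le k$. So the known law for strict alternation is asymptotically the best that any schedule with half its slots green can achieve.

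## Appendix. Exact analysis: arrivals in pairs

Some assumption on the arrival law is needed. Let $a_0=q$ and $a_2=p$, with $0<p<1$ and $q=1-p$. Take $k=3$ and put $\rho=p/q$. Then
$$U=q\begin{bmatrix}1&0&\rho\\0&1&0\\0&0&1\end{bmatrix},\qquad V=q\begin{bmatrix}1&\rho&0\\1&0&\rho\\0&1&0\end{bmatrix}.$$
The characteristic polynomials of $q^{-4}(UV)^2$ and $q^{-4}U^2V^2$ are, respectively,
$$z^3-(1+6\rho)z^2+(2\rho+9\rho^2)z-\rho^2,\qquad z^3-(1+6\rho)z^2+(2\rho+8\rho^2)z-\rho^2 .$$
The second is negative at the Perron root of the first, and so has a larger real root. Therefore
$$\operatorname{sp}(U^2V^2)>\operatorname{sp}\big((UV)^2\big).$$
At this level, the block cycle has a smaller overflow rate than alternation, and both inequalities of Theorem 4.3 fail. By continuity, they still fail if a small positive mass is moved to $a_1$.

## References

1. E. Altman, B. Gaujal and A. Hordijk. Multimodularity, convexity, and optimization properties. *Math. Oper. Res.* 25 (2000), 324–347.
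2. E. Altman, B. Gaujal and A. Hordijk. *Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity*. Lecture Notes in Math. 1829, Springer, 2003.
3. S. Aubry and P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8 (1983), 381–422.
4. T. Bousch and J. Mairesse. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *J. Amer. Math. Soc.* 15 (2002), 77–111.
5. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
6. S. Finch. Maximum queue length for traffic light with Bernoulli arrivals. arXiv:1802.04621.
7. S. Finch, G. Latouche, G. Louchard and B. Meini. Traffic lights, clumping and QBDs. arXiv:1911.01134.
8. R. Gao. Lyapunov maximizing measures for balanced pairs of matrices. arXiv:2512.07340.
9. B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.* 10 (1985), 543–556.
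10. D. L. Iglehart. Extreme values in the GI/G/1 queue. *Ann. Math. Statist.* 43 (1972), 627–635.
11. T. Jørgensen and K. Smith. On certain semigroups of hyperbolic isometries. *Duke Math. J.* 61 (1990).
12. S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.
13. S. Karlin and A. Dembo. Limit distributions of maximal segmental score among Markov-dependent partial sums. *Adv. Appl. Probab.* 24 (1992), 113–140.
14. J. C. Lagarias and Y. Wang. The finiteness conjecture for the generalized spectral radius of a set of matrices. *Linear Algebra Appl.* 214 (1995), 17–42.
15. P. Laskawiec. Partial classification of spectrum maximizing products for pairs of $2\times2$ matrices. arXiv:2406.16680.
16. I. D. Morris and N. Sidorov. On a devil's staircase associated to the joint spectral radii of a family of pairs of matrices. arXiv:1107.3506.
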